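# The Deterministic Complexity of Nondegenerate Projection on an Intersection of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector products a deterministic algorithm needs to project a point on the intersection of $m$ ellipsoids in high dimension. Let the matrices have norm at most one, let the solution be nondegenerate, and let $\kappa\ge 2/m$ bound the Lagrange multipliers. As the tolerance $\varepsilon$ tends to zero, the optimal worst-case number of products is
$$\sqrt{m(m^2+2)/12}\;\sqrt\kappa\,\ln(1/\varepsilon),$$
up to a factor that lies asymptotically between $1$ and $e^{1/(2m\kappa)}$. The lower bound allows the matrices to be visited in any adaptive order. The upper bound is attained by a new cyclic method, which for $m\ge2$ and large $m\kappa$ has a better worst case than conjugate gradients supplied with the exact multipliers. A second cyclic method handles smooth convex constraints. It also gives the sharp leading constant for deterministic minimization of smooth, strongly convex finite sums, when both the number of terms and the condition number tend to infinity.

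## 1. Introduction

The problem of projection on an intersection of ellipsoids,
$$\min\ \|x-a\|\quad\text{s.t.}\quad q_i(x):=\tfrac12x^TA_ix+b_i^Tx-c_i\le0,\quad i=1,\dots,m, \tag{1.1}$$
arises whenever convex constraints in $\mathbb R^n$ are replaced by quadratic models. For large $n$, the natural measure of work is the number of *calls*. A call evaluates one function and its gradient at one point, which amounts to one product with one matrix $A_i$.

Dai [2] developed fast algorithms for $m=1$ that use one product per iteration. For general $m$ he suggested combining them with the methods of Dykstra [4] or Han and Lou [6], and he also asked for algorithms that need no feasible point. Lin and Han [9] treated several ellipsoids by means of inside balls. Later methods [16, 20] obtain a square-root dependence on the condition number, up to constant or logarithmic factors, and evaluate all constraints at every iteration. These works leave open how the least possible cost for $m$ ellipsoids compares with that for one.

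We scale the constraints so that $0\prec A_i\preceq I$. Let $x^*$ be the solution and $n_i=\nabla q_i(x^*)$. Throughout the paper $m\kappa\ge2$ and $K\ge m(1+\kappa)$. We consider the problems that satisfy the following conditions.

- **(A1)** There are multipliers $\mu_i^*\in[0,\kappa]$ with $x^*-a+\sum_i\mu_i^*n_i=0$ and $\mu_i^*q_i(x^*)=0$.
- **(A2)** The numbers $\|a-x^*\|$, $\|n_i\|$ and $|q_i(x^*)|$ are at most $K$.
- **(A3)** We have $\mu_i^*+|q_i(x^*)|\ge1/K$ for all $i$, and $\|\sum_i\lambda_in_i\|\ge\|\lambda\|/K$ for every $\lambda$ supported on the active indices.

Condition (A3) quantifies strict complementarity and linear independence. The constant $K$ will enter only through logarithms. For $m=1$ and $\|A_1\|=1$, the multiplier is the distance from $a$ to the ellipsoid divided by the radius of the Lin-Han inside ball at $x^*$.

Let $N(\varepsilon)$ be the least number of calls with which, in every dimension, some deterministic algorithm guarantees $\|x-x^*\|\le\varepsilon$ on this class. The algorithm is given $\kappa$, $K$ and all data except the matrices. Put
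$$C_m=\sqrt{\frac{m(m^2+2)}{12}},\qquad D_m=\sqrt{\frac{m(m^2+9m+2)}{12}}.$$
Our main result, Theorem 11, is
$$C_m\sqrt\kappa\ \le\ \liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ C_m\sqrt\kappa\;e^{1/(2m\kappa)}. \tag{1.2}$$
The ratio $C_m/m$ equals $1/2$ for both $m=1$ and $m=2$, and increases afterwards. Thus, to leading order for large $\kappa$, a second ellipsoid does not increase the work per ellipsoid, while a third does.

The core of (1.1) is the problem
$$\min\ \tfrac12\|x-a\|^2+\sum_{i=1}^mf_i(x), \tag{1.3}$$
where each $f_i$ is convex with a $\kappa$-Lipschitz gradient. Methods that treat the sum as one function are well understood. For large $m\kappa$, conjugate gradients need about $\frac12m^{3/2}\sqrt\kappa\ln(1/\varepsilon)$ calls on the worst quadratics. On general terms the triple momentum method [17] needs twice as many. This rate is optimal for the full-gradient oracle [3], and it has recently been extended to composite problems [15].

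For separate calls, Woodworth and Srebro [18] proved that deterministic methods need the order $m^{3/2}\sqrt\kappa\ln(1/\varepsilon)$, without determining the constant. Sliding and multi-timescale methods [7, 19] separate the costs of different terms, again without sharp constants. Mokhtari, Gürbüzbalaban and Ribeiro [10] showed that a cyclic method can beat unaccelerated gradient descent.

We show that cyclic methods also beat the optimal full-gradient methods, and we determine by how much. As $m\kappa\to\infty$:

- For quadratic terms, the optimal coefficient of $\sqrt\kappa\ln(1/\varepsilon)$ is $C_m$. The gain over the worst case of conjugate gradients is $\sqrt2$ for $m=2$ and tends to $\sqrt3$ with $m$.
- For general terms and $m\ge2$, the optimal coefficient lies between $C_m$ and $D_m$. It is therefore asymptotic to $m^{3/2}/\sqrt{12}$ as $m\to\infty$. In particular, the factor of two that separates quadratics from general functions in [3] disappears for long sums.

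All optimality statements concern deterministic algorithms and unrestricted dimension. For large $m$, randomized methods for (1.3) have the better order $m(1+\sqrt\kappa)\ln(1/\varepsilon)$; see [1, 18].

Section 2 gives a general cyclic algorithm for (1.3), and Section 3 gives its two special cases. Section 4 applies them to (1.1). Section 5 proves the upper bounds, Section 6 the lower bounds, and Section 7 discusses what remains open.

## 2. The General Algorithm

The algorithm stores two vectors for each term. The vector $y_j$ estimates the gradient of $f_j$ at the solution, and $o_j$ carries momentum. Each new gradient is used to correct all the $y_j$, with coefficients that depend on their ages.

Given $\delta>0$ and $\theta\in(0,1)$, define
$$r=e^{-\delta},\quad \rho=r^m,\quad \eta=\frac{1-\rho^2}{\theta},\quad \sigma=m+\frac2\kappa,\quad s=\frac{\sinh m\delta}{\sinh\delta},$$
$$s_+=\sum_{l=0}^{m-1}r^{2l}=\frac{s\rho}{r},\qquad s_-=\sum_{l=0}^{m-1}r^{-2l}=\frac{sr}{\rho}.$$
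We require $\sigma>s$. Since $s_+s_-=s^2$, the system
$$\sigma\alpha+s_-\beta=1+\theta,\qquad s_+\alpha+\sigma\beta=1-\theta \tag{2.1}$$
then has a unique solution. The correction coefficients are
$$\gamma_l=\frac\eta2\left[(1+\theta)\mathbf 1_{l=0}-\alpha-\beta r^{-2l}\right],\qquad l=0,\dots,m-1. \tag{2.2}$$
We also require
$$(1+\theta)^2-(1-\theta)\alpha-(1+\theta)\beta=4/\eta. \tag{2.3}$$
By (2.1), this is equivalent to
$$\left[4/\eta-(1+\theta)^2\right](\sigma^2-s^2)+2\sigma(1-\theta^2)=s_-(1-\theta)^2+s_+(1+\theta)^2. \tag{2.4}$$
Subscripts of terms are read modulo $m$.

**The General Algorithm**

1. Given a point $z$, set $y_j=\nabla f_j(z)$ and $o_j=(1-\theta)(z-y_j/\kappa)$ for all $j$. Set $k:=0$.
2. Let $i\equiv k+1\pmod m$, and compute
$$x_k=a-\sum_jy_j,\qquad u=\theta x_k+(1-\theta)y_i/\kappa+o_i.$$
3. Make the call $g=\nabla f_i(u)$. Set $d=g-y_i$ and $w=u-g/\kappa$.
4. Set $y_{i-l}:=y_{i-l}+\gamma_ld$ for $l=0,\dots,m-1$.
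5. Update $o_i$ from $w$, set $k:=k+1$, and go to step 2.

The point $x_k$ costs $m+k$ calls, and the storage is $O(mn)$. The coefficients were found from a Nevanlinna-Pick interpolation problem, following the control-theoretic view of first-order methods in [8, 14]. The proofs below do not use that theory.

## 3. Two Cyclic Algorithms

It remains to choose $\delta$, $\theta$ and the update in step 5.

**Algorithm 1 (cyclic algorithm for quadratic terms)**

*Let $\delta$ be the positive root of*
$$\sinh(m\delta)\coth\delta=m+2/\kappa. \tag{3.1}$$
*Take $\theta=(1-\rho)/(1+\rho)$, and at step 5 set $o_i:=\rho(2w-o_i)$.*

Here $4/\eta=(1+\theta)^2$ and $1-\theta=\rho(1+\theta)$. Hence (2.4) reduces to $\sigma=s\cosh\delta$, which is (3.1) and implies $\sigma>s$.

Write $\sum''$ for a sum whose first and last terms are halved. Since $s\cosh\delta=\sum_{j=0}^{m}{}''\cosh((m-2j)\delta)$, equation (3.1) can be written as
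$$\sum_{j=0}^{m}{}''\,\sinh^2\big((j-m/2)\delta\big)=1/\kappa. \tag{3.2}$$
In particular, the root exists and is unique. For $m=1$, the number $\rho$ is the Chebyshev factor for the condition number $1+\kappa$. For $m=2$, the factor $\rho$ of a full cycle has exactly the same value, although the condition number may now be $1+2\kappa$.

**Algorithm 2 (cyclic algorithm for convex terms, $m\ge2$)**

*Let $\delta$ be a positive root, with $s<\sigma$, of*
$$(\sigma-s)\left[(4-\rho^2)(\sigma+s)+2(2-\rho^2)\right]=\frac{s\,(2-\rho^2-\rho r)^2}{\rho r}. \tag{3.3}$$
*Take $\theta=1-\rho^2$, and at step 5 set $o_i:=\rho^2w$.*

Here $\eta=1$. Dividing (2.4) by $\rho^2$ and subtracting $2s(2-\rho^2)$ from both sides gives (3.3). A root exists because the left side of (3.3) is the larger as $\delta\to0$, and the smaller when $s$ reaches $\sigma$.

**Lemma 1** *The exponents of Algorithms 1 and 2 satisfy, respectively,*
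$$\delta^{-1}\le C_m\sqrt\kappa\,e^{1/(2m\kappa)}\qquad\text{and}\qquad\delta^{-1}\le D_m\sqrt\kappa\,e^{6/\sqrt{m\kappa}}. \tag{3.4}$$
*In both cases $m\delta\le3$ and $\sigma-s\ge m\delta^2/2$.*

**Proof** For Algorithm 1, use $\sum''(j-m/2)^2=C_m^2$ and $1\le(\sinh t)/t\le e^{t^2/6}$. Then (3.2) gives
$$C_m^2\delta^2\le1/\kappa\le C_m^2\delta^2e^{m^2\delta^2/12}.$$
The first inequality yields $m^2\delta^2\le12/(m\kappa)\le6$, and the second then yields (3.4). Moreover, $\sigma-s=s(\cosh\delta-1)\ge m\delta^2/2$.

For Algorithm 2, the identity $s=\sum_{l=0}^{m-1}\cosh((m-1-2l)\delta)$ gives $s\le me^{m\delta}$ and
$$\tfrac16m(m^2-1)\delta^2\le s-m\le\tfrac16m(m^2-1)\delta^2e^{m\delta}. \tag{3.5}$$
Since $s-m<2/\kappa$ and $m\ge2$, we get $m^2\delta^2\le16/(m\kappa)\le8$.

As $m\le s<\sigma\le2m$, the square bracket in (3.3) lies between $2(3m+1)$ and $16(m+1)$. We also have
$$2(1-\rho r)\le2-\rho^2-\rho r\le(3m+1)\delta,\qquad \frac{(1-\rho r)^2}{\rho r}\ge(m+1)^2\delta^2.$$
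Therefore
$$\tfrac14m(m+1)\delta^2\le\sigma-s\le\tfrac12m(3m+1)\delta^2e^{3m\delta}.$$
Adding the upper bound to that in (3.5) gives $2/\kappa\le2D_m^2\delta^2e^{3m\delta}$, which proves (3.4). *q.e.d.*

## 4. A Two-Phase Projection Algorithm

In this section and the next, the $q_i$ may be any convex functions with 1-Lipschitz gradients that satisfy (A1)-(A3). Define
$$L(x,\mu)=\tfrac12\|x-a\|^2+\sum_i\mu_iq_i(x),\qquad \phi(\mu)=\min_xL(x,\mu).$$
For $\mu\in[0,\kappa]^m$, minimizing $L(\cdot,\mu)$ is a problem of the form (1.3). The same holds on an affine subspace, in orthonormal coordinates. We solve all such subproblems by Algorithm 1 if the $q_i$ are quadratic, and by Algorithm 2 otherwise.

The multipliers must be found without changing the leading constant. We first locate them roughly by cutting planes in the dual, as in [16]. We then use Robinson's linearly constrained Lagrangian method [13], whose quadratic convergence makes restarts rare.

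Set $\varepsilon_0=K^{-p_0}$, $\nu=K^{-p_1}$ and $J=\lceil p_2m\ln K\rceil$. Here $p_0,p_1,p_2$ are sufficiently large absolute constants, chosen in that order.

**Algorithm 3 (two-phase projection algorithm)**

*Phase 1.* Start with $Q=[0,\kappa]^m$ and repeat the following $J$ times.

1. Let $\mu$ be the centroid of $Q$. Starting from $a$, find $x$ with $L(x,\mu)\le\phi(\mu)+\nu$.
2. If all $q_i(x)$ vanish, leave the loop. Otherwise remove from $Q$ the points $\lambda$ with $\sum_i(\lambda_i-\mu_i)q_i(x)<0$.

Let $(\bar x_0,\bar\mu)$ be the computed pair with the largest value of $L$, and set $I=\{i:\bar\mu_i>1/(2K)\}$.

*Phase 2.* For $j=0,1,\dots$, as long as $\varepsilon_j>\varepsilon$, do the following.

1. Set $\varepsilon_{j+1}=\max(\varepsilon,\varepsilon_j^{3/2})$ and $\bar n_i=\nabla q_i(\bar x_j)$.
2. Minimize $\|\bar x_j-a+\sum_{i\in I}\omega_i\bar n_i\|$ over $\omega$, and clip each $\omega_i$ to $[0,\kappa]$. Put $\omega_i=0$ for $i\notin I$.
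3. Let $\mathcal M=\{x:q_i(\bar x_j)+\bar n_i^T(x-\bar x_j)=0,\ i\in I\}$. Starting from the projection of $\bar x_j$ on $\mathcal M$, find $\bar x_{j+1}$ within $\varepsilon_{j+1}/2$ of the minimizer of $L(\cdot,\omega)$ on $\mathcal M$.

The output is the last $\bar x_j$. The lengths of all inner runs are fixed in advance by Theorem 4 below. No feasible point is needed.

## 5. Linear Convergence

Lemma 2 describes what one call does to the momentum of its own term, and Lemma 3 describes what it does to the stored gradients. The same inner product occurs in both, with opposite signs, and this leads to Theorem 4. Lemmas 5 and 6 then treat the two phases of Algorithm 3.

Let $x^\sharp$ solve (1.3), and put $g_j^\sharp=\nabla f_j(x^\sharp)$ and $w_j^\sharp=x^\sharp-g_j^\sharp/\kappa$. In an iteration with index $i$, the errors are
$$\tilde y_j=y_j-g_j^\sharp,\quad \tilde o_j=o_j-(1-\theta)w_j^\sharp,\quad \tilde u=u-x^\sharp,\quad \tilde g=g-g_i^\sharp,\quad \tilde w=w-w_i^\sharp.$$
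Optimality gives $x_k-x^\sharp=-\sum_j\tilde y_j$. A superscript $+$ denotes a value after the iteration, and $R=\|z-x^\sharp\|$.

**Lemma 2** *Consider Algorithm 1 with quadratic terms, or Algorithm 2 with general terms. With each term $j$ one can associate a number $E_j\ge0$ that changes only when $f_j$ is called. Initially $\eta E_j\le\kappa R^2$, and an iteration with index $i$ satisfies*
$$E_i^+\le\rho^2E_i+\tilde g^T(\tilde w-\tilde o_i). \tag{5.1}$$

**Proof** For Algorithm 1, let $H$ be the Hessian of $f_i$ and $G=I-H/\kappa$. Then $\tilde g=H\tilde u$ and $\tilde w=G\tilde u$. The identity $1-\theta=\rho(1+\theta)$ gives $\tilde o_i^+=\rho(2\tilde w-\tilde o_i)$. By induction, $\tilde o_i=\rho Gv$, where initially $v=(1+\theta)(z-x^\sharp)$ and $v^+=2\tilde u-\rho v$. Hence
$$\tilde g=\tfrac12H(v^++\rho v),\qquad \tilde w-\tilde o_i=\tfrac12G(v^+-\rho v).$$
The matrix $HG$ is symmetric and $0\preceq HG\preceq(\kappa/4)I$. So $E_i=\frac14v^THGv$ is nonnegative and satisfies (5.1) with equality. The initial bound follows from $\eta(1+\theta)^2=4$.

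For Algorithm 2 we use the weighted off-by-one inequality of [8], whose short proof we recall. By [12, Theorem 2.1.5],
$$f_i(y)\ge f_i(x)+\nabla f_i(x)^T(y-x)+\frac{\|\nabla f_i(y)-\nabla f_i(x)\|^2}{2\kappa}. \tag{5.2}$$
Let $u'$ be the previous point at which $f_i$ was called, initially $z$. Let $\tilde g'$ and $\tilde w'$ be the corresponding errors, so that $\tilde o_i=\rho^2\tilde w'$. Put
$$E_i=f_i(u')-f_i(x^\sharp)-(g_i^\sharp)^T(u'-x^\sharp)-\frac{\|\tilde g'\|^2}{2\kappa}.$$
Then $E_i\ge0$ by (5.2), and initially $E_i\le\kappa R^2/2$. Applying (5.2) with $(x,y)=(u,x^\sharp)$ and with $(x,y)=(u,u')$ gives
$$E_i^+\le\tilde g^T\tilde w,\qquad E_i^+-E_i\le\tilde g^T(\tilde w-\tilde w').$$
Their combination with weights $1-\rho^2$ and $\rho^2$ is (5.1). *q.e.d.*

For vectors $e_0,\dots,e_{m-1}$ with sum $Y$, define
$$V(e_0,\dots,e_{m-1})=\sum_{l=0}^{m-1}r^{2l}e_l^T(e_l+\kappa Y).$$

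**Lemma 3** *We have*
$$V(e_0,\dots,e_{m-1})\ge\frac{\kappa^2(\sigma^2-s^2)}{4s_-}\|Y\|^2. \tag{5.3}$$
*Moreover, an iteration with index $i$ satisfies*
$$V(\tilde y_i^+,\dots,\tilde y_{i-m+1}^+)=r^2V(\tilde y_{i-1},\dots,\tilde y_{i-m})-\eta\kappa\,\tilde g^T(\tilde w-\tilde o_i). \tag{5.4}$$

**Proof** Completing squares gives
$$V=\sum_lr^{2l}\|e_l+\kappa Y/2\|^2-\kappa^2s_+\|Y\|^2/4.$$
The vectors $e_l+\kappa Y/2$ have sum $\kappa\sigma Y/2$, so (5.3) follows from the Cauchy-Schwarz inequality.

For (5.4), take $e_l=\tilde y_{i-l}$. Then $\tilde g=e_0+d$, and steps 2 and 3 give
$$\kappa(\tilde o_i-\tilde w)=\theta(e_0+\kappa Y)+d.$$
Shifting the ages gives
$$r^2V(\tilde y_{i-1},\dots,\tilde y_{i-m})=V(e)-(1-\rho^2)e_0^T(e_0+\kappa Y).$$
Since $\eta\theta=1-\rho^2$, the right side of (5.4) equals
$$V(e)+\eta\,d^T\big[(1+\theta)e_0+\theta\kappa Y\big]+\eta\|d\|^2. \tag{5.5}$$

The left side equals $V(e)+\sum_lt_l\,d^Te_l+\frac12\big(\sum_l\gamma_lt_l\big)\|d\|^2$, where
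$$t_l=2r^{2l}\gamma_l+\kappa r^{2l}\sum_j\gamma_j+\kappa\sum_jr^{2j}\gamma_j.$$
By (2.1) and (2.2),
$$\sum_j\gamma_j=\eta\alpha/\kappa,\qquad \sum_jr^{2j}\gamma_j=\eta(\theta+\beta/\kappa).$$
Thus $t_l=\eta[(1+\theta)\mathbf 1_{l=0}+\theta\kappa]$, which matches the linear term of (5.5). Finally, (2.3) gives
$$\tfrac12\sum_l\gamma_lt_l=\frac{\eta^2}{4}\left[(1+\theta)^2-(1-\theta)\alpha-(1+\theta)\beta\right]=\eta,$$
which matches the quadratic term. *q.e.d.*

**Theorem 4** *Let $m\kappa\ge2$. Apply to (1.3) either Algorithm 1 with quadratic terms, or Algorithm 2 with $m\ge2$. Then*
$$\|x_k-x^\sharp\|\le13\sqrt{m\kappa}\;\delta^{-1}e^{-k\delta}\,\|z-x^\sharp\|\qquad\text{for all }k\ge0. \tag{5.6}$$

**Proof** At the start of iteration $k$, with index $i$, put
$$\Psi_k=V(\tilde y_{i-1},\dots,\tilde y_{i-m})+\eta\kappa\sum_{l=0}^{m-1}r^{2l}E_{i-1-l}.$$
Relations (5.1) and (5.4) give $\Psi_{k+1}\le r^2\Psi_k$. Initially $\|\tilde y_j\|\le\kappa R$, so
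$$\Psi_0\le m\kappa^2(2+m\kappa)R^2\le2m^2\kappa^3R^2.$$
By (5.3), Lemma 1 and $s_-\le s/\rho$,
$$\Psi_k\ge\tfrac14m\kappa^2\delta^2\rho\,\|x_k-x^\sharp\|^2.$$
Since $8/\rho\le8e^3<13^2$, we obtain (5.6). *q.e.d.*

In the rest of this section, $C$ denotes a quantity bounded by an absolute power of $K$, independently of $p_0,p_1,p_2$. Its value may change from line to line.

**Lemma 5** *Phase 1 uses $O(\delta^{-1}m\ln^2K)$ calls. At its end, $\|\bar x_0-x^*\|\le\varepsilon_0$ and $I$ is the active set at $x^*$.*

**Proof** For $\mu\in[0,\kappa]^m$, the function $L(\cdot,\mu)$ is 1-strongly convex with a $K$-Lipschitz gradient. Its gradient at $x^*$ is $v=\sum_i(\mu_i-\mu_i^*)n_i$. Hence its minimizer $x(\mu)$ satisfies $\|x(\mu)-x^*\|\le\|v\|\le C$. Using $L(x^*,\mu)=\phi(\mu^*)-\sum_i\mu_i|q_i(x^*)|$, we also get
$$\sum_i\mu_i|q_i(x^*)|+\frac{\|v\|^2}{2K}\le\phi(\mu^*)-\phi(\mu)\le C. \tag{5.7}$$
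By Theorem 4 and Lemma 1, each of the $J$ steps costs $O(\delta^{-1}\ln K)$ calls.

We claim that some computed pair has $L(x,\mu)\ge\phi(\mu^*)-\nu$. If the loop stops early, then $L(x,\mu)=L(x,\mu^*)\ge\phi(\mu^*)$.

Otherwise we use Grünbaum's theorem [5]: a cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume. By concavity and (5.7), $\phi\ge\phi(\mu^*)-\nu$ on the set $(1-\tau)\mu^*+\tau[0,\kappa]^m$ for $\tau=\nu/C$. This set has relative volume $\tau^m$. For large $p_2$, one of its points $\lambda$ is therefore removed. At that step $L(x,\mu)>L(x,\lambda)\ge\phi(\lambda)$, which proves the claim.

It follows that $\phi(\bar\mu)\ge\phi(\mu^*)-2\nu$. By (5.7) and (A3), the inactive components of $\bar\mu$ are at most $2K\nu$, and $\|v\|\le C\sqrt\nu$ for $\mu=\bar\mu$. The second part of (A3) then gives $\|\bar\mu-\mu^*\|\le C\sqrt\nu$. Also $\|\bar x_0-x^*\|\le\sqrt{2\nu}+\|v\|\le C\sqrt\nu$. The active multipliers are at least $1/K$, so both conclusions hold for large $p_1$. *q.e.d.*

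**Lemma 6** *If $\|\bar x_j-x^*\|\le\varepsilon_j$, then the minimizer $\hat x$ of $L(\cdot,\omega)$ on $\mathcal M$ satisfies $\|\hat x-x^*\|\le C\varepsilon_j^2$.*

**Proof** Since $\|\bar n_i-n_i\|\le\varepsilon_j$, the matrix with columns $\bar n_i$, $i\in I$, has least singular value at least $1/(2K)$ for large $p_0$. The least-squares residual at $\mu^*$ is at most $K\varepsilon_j$. Hence $\|\omega-\mu^*\|\le C\varepsilon_j$, both before and after clipping.

The point $x^*$ violates each equation of $\mathcal M$ by at most $\varepsilon_j^2/2$. So its projection $x^\circ$ on $\mathcal M$ satisfies $\|x^\circ-x^*\|\le C\varepsilon_j^2$.

Let $Z$ be the orthogonal projector on the subspace parallel to $\mathcal M$. As $Z\bar n_i=0$ for $i\in I$,
$$Z\nabla_xL(x^*,\omega)=\sum_{i\in I}(\omega_i-\mu_i^*)Z(n_i-\bar n_i),$$
and this vector has norm at most $C\varepsilon_j^2$. Thus $\|Z\nabla_xL(x^\circ,\omega)\|\le C\varepsilon_j^2$. Strong convexity on $\mathcal M$ gives $\|\hat x-x^\circ\|\le C\varepsilon_j^2$. *q.e.d.*

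**Theorem 7** *Assume (A1)-(A3) and $0<\varepsilon\le1/16$. Algorithm 3 returns a point within $\varepsilon$ of $x^*$ after at most*
$$\delta^{-1}\left[\ln\frac1\varepsilon+c\ln K\left(m\ln K+\ln\ln\frac1\varepsilon\right)\right] \tag{5.8}$$
*calls, where $c$ is an absolute constant. For ellipsoids, $\delta$ is the exponent of Algorithm 1. For $m\ge2$ convex constraints with 1-Lipschitz gradients, it is that of Algorithm 2.*

**Proof** Choose $p_0$ so that $C\varepsilon_0^{1/2}\le1/2$ for the constant of Lemma 6. Lemmas 5 and 6 then give $\|\bar x_j-x^*\|\le\varepsilon_j$ by induction.

The inner run of stage $j$ starts within $2\varepsilon_j$ of its solution. By Theorem 4 and Lemma 1, the stage costs at most
$$\delta^{-1}\left[\ln(\varepsilon_j/\varepsilon_{j+1})+O(\ln K)\right]$$
calls. There are $O(\ln\ln(1/\varepsilon))$ stages, and the first terms telescope. Adding the cost of Phase 1 gives (5.8). *q.e.d.*

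## 6. Lower Bounds

We use the resisting oracle of Nemirovsky and Yudin [11]. As in [18], the terms are built in response to the order in which they are called. The new ingredients are matrices that average over the intervals between calls, and a rearrangement argument showing that on these matrices no order is faster than the cyclic one.

Fix a number $N$ of calls and put $M=N+4m$. Identify $x\in\mathbb R^M$ with the step function on $[0,M]$ that equals $x_t$ on the cell $(t-1,t]$. If the $k$-th call has index $i$, put a *mark* of index $i$ at the midpoint of cell $2m+k$. The marks of index $i$ divide $[0,M]$ into intervals, which we call its *windows*.

In $L^2[0,M]$, let $\Pi_i$ average over the windows of index $i$, and let $P$ average over the cells. Both are orthogonal projectors. Hence
$$B_i=I-P\Pi_i$$
is a symmetric matrix on $\mathbb R^M$ with $0\preceq B_i\preceq I$. It annihilates constants and has the following property.

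**(Z)** If call $k$ has index $i$ and $x$ vanishes from coordinate $2m+k$ onwards, then $B_ix$ vanishes beyond coordinate $2m+k$. Moreover, $B_ix$ does not depend on the indices of later calls.

For an integer $t$, let $\chi_t$ be the indicator of $(t,M]$. For an integer $h$, define
$$F(h)=\frac{\ell(2\ell^2+1)}{12m},\qquad \ell=\max(m-|h|,0).$$
The function $F$ is even, and it is convex on $h\ge0$. Direct summation gives
$$\sum_hF(h)=\frac{m(2m^2+1)+m^2(m-1)^2+m(m-1)}{12m}=C_m^2. \tag{6.1}$$

**Lemma 8** *For every order of calls, all the numbers $\chi_t^TB_i\chi_{t'}$ are nonnegative. If $m\le t,t'\le M-m$, then*
$$\sum_i\chi_t^TB_i\chi_{t'}\ge F(t'-t).$$

**Proof** Let $h=t'-t\ge0$. Summing over the windows $W$ of index $i$, we have
$$\chi_t^TB_i\chi_{t'}=\sum_W\frac{|W\cap[0,t]|\;|W\cap(t',M]|}{|W|}\ge0.$$
If a window contains $[t,t']$ and extends beyond it by $\xi$ on the left and $\zeta$ on the right, this number equals
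$$\psi(\xi,\zeta)=\frac{\xi\zeta}{\xi+h+\zeta}.$$

We may assume $h<m$. At most $h$ marks lie between $t$ and $t'$, so we can select $\ell=m-h$ indices that have such a window. Each of their lengths $\xi$ either equals $t\ge m$ or is a positive half-integer. These half-integers are distinct, because each mark has only one index. Hence the $j$-th smallest $\xi$ is at least $j-\frac12$. The same holds for the lengths $\zeta$.

The function $\psi$ increases in each variable, and
$$\frac{\partial^2\psi}{\partial\xi\,\partial\zeta}=\frac{2\xi\zeta+h(\xi+h+\zeta)}{(\xi+h+\zeta)^3}>0.$$
Exchanging pairs therefore shows that the sum is least when the two lists are matched in opposite orders. It is thus at least
$$\sum_{j=1}^{\ell}\psi\left(j-\tfrac12,\ell-j+\tfrac12\right)=\frac1m\sum_{j=1}^{\ell}\left(j-\tfrac12\right)\left(\ell-j+\tfrac12\right)=F(h).$$
*q.e.d.*

Let $a^\circ\in\mathbb R^M$ have its first $2m$ coordinates equal to one and the others zero.

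**Lemma 9** *Let $0<\kappa'\le\kappa_i\le\kappa$ and $\delta_0=1/(C_m\sqrt{\kappa'})$. For every order of calls, the solution of $x+\sum_i\kappa_iB_ix=a^\circ$ satisfies*
$$\sum_{t>N+2m}x_t\ge\frac{\delta_0}{1+m\kappa}\,e^{-\delta_0(N+2m+1)}. \tag{6.2}$$

**Proof** Write the equation as
$$\Big(1+\sum_i\kappa_i\Big)x=a^\circ+\sum_i\kappa_iP\Pi_ix.$$
Averaging over intervals preserves nonnegative nonincreasing functions. The Neumann series therefore shows that $x$ is nonnegative and nonincreasing, and that $x_{2m}\ge1/(1+m\kappa)$.

Put $S(t)=\chi_t^Tx$, and let $\Delta$ denote the centered second difference. Then $\Delta S(t)=x_t-x_{t+1}\ge0$, and
$$x=x_1\chi_0-\sum_{t=1}^{M-1}\Delta S(t)\,\chi_t.$$
For $2m\le t\le M-2m$, multiply the original equation by $\chi_t^T$. Lemma 8 gives
$$S(t)=\sum_{i,t'}\kappa_i\,(\chi_t^TB_i\chi_{t'})\,\Delta S(t')\ \ge\ \kappa'\sum_{|h|<m}F(h)\,\Delta S(t+h)=:(\mathcal DS)(t). \tag{6.3}$$
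The operator $\mathcal D$ does not depend on the order of calls. Summation by parts gives
$$(\mathcal DS)(t)=\kappa'\sum_{0<|h|\le m}\Delta F(h)\,[S(t+h)-S(t)],$$
and these coefficients $\Delta F(h)$ are nonnegative by convexity.

Let $\varphi(t)=e^{-\delta_0t}$. By (6.1) and the evenness of $F$,
$$\mathcal D\varphi=\kappa'(2\cosh\delta_0-2)\sum_hF(h)\cosh(\delta_0h)\;\varphi\ \ge\ \kappa'C_m^2\delta_0^2\,\varphi=\varphi.$$
Set $t_1=M-2m+1$ and
$$T(t)=S(t)-\frac{\varphi(t)-\varphi(t_1)}{1+m\kappa}.$$
For $t<2m$ we have $S(t)\ge x_{2m}$, so $T(t)\ge0$. Also $T(t)\ge0$ for $t\ge t_1$. At all remaining points, $T\ge\mathcal DT$.

At a negative minimum of $T$ we would have $\mathcal DT\ge0>T$, a contradiction. Hence $T\ge0$. Taking $t=t_1-1=N+2m$ and using $e^{\delta_0}-1\ge\delta_0$ proves (6.2). *q.e.d.*

**Theorem 10** *Consider a deterministic algorithm for (1.3) that makes at most $N$ calls, and let $n\ge2N+4m+1$. There is an instance with quadratic terms and $x^\sharp\ne0$ on which its output $x$ satisfies*
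$$\|x-x^\sharp\|\ge c(m,\kappa)\,e^{-N/(C_m\sqrt\kappa)}\,\|x^\sharp\|, \tag{6.4}$$
*where $c(m,\kappa)>0$. If the algorithm calls the terms in cyclic order, the exponential may be replaced by $e^{-N\delta}$, with $\delta$ given by (3.1).*

**Proof** We may assume that exactly $N$ calls are made. We build a matrix $U$ with orthonormal columns $v_1,\dots,v_M$ while the algorithm runs, and take
$$a=Ua^\circ,\qquad f_i(x)=\tfrac\kappa2\,x^TUB_iU^Tx.$$
The first $2m$ columns are fixed in advance, which determines $a$. At call $k$, choose $v_{2m+k}$ orthogonal to the earlier columns and to the first $k$ query points. By (Z), the answer to this call does not depend on any later choice.

When the algorithm stops, choose the last $2m$ columns orthogonal to the earlier columns, to all queries and to the output. The dimension permits these choices.

We have $x^\sharp=Ux^\circ$, where $x^\circ$ is the solution in Lemma 9 with $\kappa'=\kappa_i=\kappa$. The error is at least the norm of the last $2m$ coordinates of $x^\circ$, and $\|x^\sharp\|\le\sqrt{2m}$. So (6.4) follows from (6.2).

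For the cyclic order, extend the marks periodically to all cells. Use instead $B_i=(I-PJ_i)/2$, where $J_i$ reflects every window of index $i$ about its midpoint. Since $J_i$ is a self-adjoint involution, again $0\preceq B_i\preceq I$, and (Z) still holds.

The solution now satisfies $\sigma x^\circ=2a^\circ/\kappa+\sum_iPJ_ix^\circ$. Hence $x^\circ\ge0$, $x_t^\circ\ge2/(\kappa\sigma)$ for $t\le2m$, and
$$\sigma x_t^\circ=\sum_{j=0}^m{}''\,x^\circ_{t+m-2j}\qquad(2m<t\le M-m).$$
By (3.1), $e^{-\delta t}$ satisfies the same recurrence. As $\sigma>m$, the minimum argument of Lemma 9 gives
$$x_t^\circ\ge\frac{2}{\kappa\sigma}\left(e^{-\delta t}-e^{-\delta(M-m+1)}\right).$$
The coordinate $t=M-m$ is among the last $2m$, which proves the second assertion. *q.e.d.*

Thus the exponent of Algorithm 1 is exactly optimal among cyclic methods for quadratic sums. It remains to transfer (6.4) to ellipsoids.

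**Theorem 11** *Let $m\ge1$, $m\kappa\ge2$ and $K\ge m(1+\kappa)$. For deterministic projection on $m$ ellipsoids with $0\prec A_i\preceq I$, under (A1)-(A3) and with unrestricted dimension, the number $N(\varepsilon)$ satisfies (1.2).*

**Proof** The upper bound follows from Theorem 7 and Lemma 1.

For the lower bound, fix $\kappa/2\le\kappa'<\kappa''<\kappa$ and a small $\tau>0$. With $U$ and $B_i=I-P\Pi_i$ built as in Theorem 10, consider in $\mathbb R^n\times\mathbb R^m$ the ellipsoids
$$q_i(x,y)=\frac{1-\tau}{2}\,x^TUB_iU^Tx+\frac\tau2\big(\|x\|^2+\|y\|^2\big)+y_i\le0.$$
Their matrices lie between $\tau I$ and $I$. The point to be projected is
$$a=\big(\tau Ua^\circ/\sqrt{2m},\ \kappa''\mathbf 1\big),$$
which has norm at most $K$. All data except the matrices are fixed in advance.

Slater's condition holds, as one sees by taking $x=0$ and $y$ a small negative multiple of $\mathbf 1$. With $\Lambda=1+\tau\sum_i\mu_i^*$, the optimality conditions are
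$$\Lambda x^*+(1-\tau)\sum_i\mu_i^*UB_iU^Tx^*=\frac{\tau Ua^\circ}{\sqrt{2m}},\qquad \Lambda y_i^*+\mu_i^*=\kappa''. \tag{6.5}$$
Feasibility gives $y_i^*\le0$. Hence $\mu_i^*\ge\kappa''\ge1/K$, and every constraint is active.

The origin is feasible, so the solution has norm at most $K$ and lies within $K$ of $a$. The first equation of (6.5) gives $\|x^*\|\le\tau$. From $q_i(x^*,y^*)=0$ we then get $y_i^*=O(\tau)$. The second equation gives $\mu_i^*=\kappa''+O(\tau)$. Finally, $n_i$ differs from the $i$-th unit vector of the $y$-space by $O(\tau)$.

These estimates are uniform in $N$ and in the order of calls. So we can fix $\tau$, independently of both, such that (A1)-(A3) hold and
$$\kappa_i:=(1-\tau)\mu_i^*/\Lambda\in[\kappa',\kappa].$$
By (6.5), $x^*=\tau Ux^\circ/(\Lambda\sqrt{2m})$, where $x^\circ$ is the solution in Lemma 9. The error after $N$ calls is therefore at least $c\,e^{-N/(C_m\sqrt{\kappa'})}$, with $c>0$ independent of $N$.

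Consequently the lower limit in (1.2) is at least $C_m\sqrt{\kappa'}$. Letting $\kappa'\to\kappa$ completes the proof. *q.e.d.*

## 7. Discussion

The constant $C_m$ arises twice. In the upper bound, $C_m^2$ measures the spread of the ages of the stored gradients, by (3.2). In the lower bound, it is the least total coupling between coordinates that any order of calls can leave, by (6.1) and Lemma 8. Their agreement gives (1.2).

Quadratics are particular convex functions, so the lower bounds also apply to the classes treated by Algorithm 2. For $m\ge2$ smooth convex terms, or smooth convex constraints under (A1)-(A3), the optimal deterministic coefficient of $\ln(1/\varepsilon)$ lies between $C_m\sqrt\kappa$ and $D_m\sqrt\kappa\,e^{6/\sqrt{m\kappa}}$. The ratio of these bounds tends to one as $m$ and $m\kappa$ tend to infinity. In the usual normalization of finite sums, one minimizes an average of $m$ convex $L$-smooth functions plus $\frac\lambda2\|x\|^2$. The optimal deterministic coefficient is then asymptotic to $m\sqrt{L/(12\lambda)}$ as $m$ and $L/\lambda$ tend to infinity.

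Several questions remain open. We have not removed the factor $e^{1/(2m\kappa)}$ for arbitrary orders of calls, and we have not shown that $D_m$ is optimal for fixed $m$. The sharp constants for unequal bounds on the multipliers, for degenerate problems and for randomized algorithms are not determined here.

Finally, our analysis assumes exact arithmetic and counts only calls, and we report no numerical experiments. Unlike the algorithms of [2], ours need spectral bounds and do not keep their iterates feasible. It would be useful to attain (1.2) with coefficients computed from inner products, as in conjugate gradients.
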